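# NON-OSCILLATION OF PROJECTED DYNAMICAL SYSTEMS AND OF GRADIENT FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a trajectory of a projected dynamical system, defined by a real analytic field on a closed convex subanalytic subset of $\mathbb R^n$, enters and leaves any subanalytic set only finitely many times on each bounded time interval. No constraint qualification is required. The result is deduced from a non-oscillation theorem for bounded gradient curves on subanalytic sets. That theorem also proves the finiteness conjecture for convergent trajectories of analytic gradient flows, and the existence of their limit tangents. An example shows that finite dimension is needed.

*2020 Mathematics Subject Classification.* 34A60, 34C08, 32B20, 03C64, 49J40.

*Key words and phrases.* Projected dynamical systems, variational inequalities, Zeno behavior, gradient conjecture, subanalytic sets.

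## 1. Introduction

Projected dynamical systems (PDS for short) describe the evolution of a constrained system whose equilibria solve a variational inequality [8]. García-Falset and Muñíz-Pérez [9] gave conditions for the existence of strong solutions and periodic orbits, and applied their results to a migration model. Since the projected field is discontinuous, such theorems give only Lipschitz trajectories. They do not say whether a trajectory passes through finitely many regimes, or whether its active constraints can change infinitely often in finite time.

The second possibility is called Zeno behavior. It has been excluded for several classes of complementarity and piecewise affine systems [11, 21, 22], and it matters for numerical methods that locate the switching times of a PDS [19]. On a set with curved singularities, such as a cone, a further difficulty appears. A trajectory that slides into a vertex may traverse, in finite time, an entire half-orbit of a gradient flow.

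We are thus led to the *finiteness conjecture*, also called the non-oscillation conjecture (see [14, 17]): a convergent trajectory of an analytic gradient field meets each subanalytic set in finitely many points and arcs. Kurdyka, Mostowski and Parusiński [14] proved Thom's weaker conjecture that the secants have a limit; see also [16]. Non-oscillation has been obtained in dimension two, including isolated surface singularities [10], and in particular cases in dimension three [20]. To our knowledge, the general statement has remained open, as has the existence of a limit of the tangents (the Arnold–Thom conjecture, see [3]).

In this paper we prove non-oscillation for bounded gradient curves on subanalytic sets in every finite dimension (Theorem 5.1). Both conjectures follow (Corollary 5.2). We then exclude Zeno behavior for analytic fields, monotone or not, on closed convex subanalytic subsets of $\mathbb R^n$ (Theorem 6.1).

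Several ideas come from earlier work. Lemma 3.2 is Kurdyka's construction [13] with parameters. Lemma 3.1 is a several-parameter relative of estimates in [4] and [15]. Bounding length by a control function is the method of [14, 16]. The induction in Section 5 is modeled on extensions of valued fields [12]; valuations were used to study non-oscillating curves in [1]. The main new step is Proposition 4.1, a form of Thom's conjecture in which the limit point is replaced by a manifold.

## 2. Preliminaries

Let $D\subseteq\mathbb R^n$ be closed and convex, with normal cone $N_D$. A trajectory of $PDS(f,D)$ is a locally absolutely continuous curve in $D$ such that
$$u'(t)+N_D(u(t))\ni-f(u(t))\quad\text{for almost all }t. \tag{2.1}$$

*Definable* refers to a fixed polynomially bounded o-minimal expansion of the real field. For our applications the reader may take the globally subanalytic sets, which include the semialgebraic sets and the bounded subanalytic sets. We use the following standard facts [5, 6]: $C^j$ cell decomposition, definable choice, uniform finiteness, Sard's theorem, and the inequality $\dim(\overline S\setminus S)<\dim S$. Also, a definable function $g(w,e)$ which is continuous in $e$ is jointly continuous for $w$ outside a set of smaller dimension.

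**Lemma 2.1.** *Let $g(a,s)$ be definable on $\mathbb R^j\times\mathbb R$. There are a constant $C$ and finitely many definable functions $\theta_i(a)$ such that, off the points $\theta_i(a)$, the function $g(a,\cdot)$ is $C^1$ and*
$$|\partial_sg|\le \frac{C|g|}{\min_i|s-\theta_i(a)|}.$$

*Proof.* By the preparation theorem [7], the space is a finite union of definable sets on each of which $g=A(a)|s-\theta(a)|^\lambda B(a,s)$, with $A,\theta$ definable, $\lambda\in\mathbb R$ and $1/2<B<3/2$. Refine these sets into cells on whose fibers $g(a,\cdot)$ is $C^1$ and convex or concave. Let the $\theta_i$ be the endpoints of the fibers together with the functions $\theta$, and put $\ell=\min_i|s-\theta_i(a)|$. On $[s-\ell/2,s+\ell/2]$ we have $|g(a,\cdot)|\le C|g(a,s)|$. Convexity or concavity gives the estimate. □

A definable set $W\subseteq\mathbb R^k$ is *thin* if $\dim W<k$. Put $\delta_W=\min\{1,\operatorname{dist}(\cdot,W)\}$. Applying Lemma 2.1 to each variable, we find for every definable $g$ on $\mathbb R^k$ a closed thin set $W$ off which $g$ is $C^1$ and
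$$|dg|\le C|g|/\delta_W. \tag{2.2}$$

A *type* $p$ on $\mathbb R^k$ is an ultrafilter of definable subsets. It is *generic* if none of its members is thin. A property holds *near $p$* if it holds on some member of $p$. Every definable function has constant sign near $p$ and has a limit along $p$ in $[-\infty,+\infty]$. If $p$ is generic, the function is also $C^j$ on an open member of $p$, for any given $j$. Functions need only be defined near $p$.

The symbols $O$ and $o$ refer to the type under consideration and are uniform in all other variables. For a fixed curve on $[0,T)$, $T\le+\infty$, they refer to $t\to T$.

A map $x:[0,T)\to\mathbb R^k$ *follows* $p$ if it eventually lies in each member of $p$. It is *non-oscillating* if it follows some type. Equivalently, for every definable set, it is eventually inside or eventually outside that set.

**Lemma 2.2.** *Suppose that $x$ follows a generic type $p$ and that $|\tilde x-x|=o(\delta_W(x))$ for every thin $W$. Then the segment $[x,\tilde x]$ eventually lies in each member of $p$. Moreover, $g(\tilde x)/g(x)\to1$ for each definable $g$ which is nonzero near $p$.*

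*Proof.* The boundary of a definable set is thin, which gives the first assertion. For the second, integrate (2.2) along the segment. □

**Definition 2.3.** Let $X\subseteq\mathbb R^n$ be definable and let $\varphi:X\to\mathbb R$ be definable and locally Lipschitz. Fix a finite partition of $X$ into definable $C^1$ manifolds on which $\varphi$ is $C^1$. A locally Lipschitz curve $u$ in $X$ is a *gradient curve* if, for almost all $t$,
$$u'(t)=-\nabla_S\varphi(u(t)),$$
where $S$ is the piece containing $u(t)$ and $\nabla_S$ is the gradient for the induced Euclidean metric.

We shall often use that a Lipschitz curve is tangent to a $C^1$ submanifold at almost every time at which it lies in that submanifold.

## 3. Gradient curves in moving fibers

Throughout this section $p$ is a generic type on $\mathbb R^k$, $k\ge0$, and $\kappa(w)$ is a positive definable function such that

**(H1)** $\kappa|dg|=O(|g|)$ for every definable function $g(w)$.

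A *gauge* is an expression $N(b)=\sum_i|dg_i(w)b|$, $b\in\mathbb R^k$, formed with finitely many bounded definable functions $g_i$. Applying (H1) to $g_i-\lim_pg_i$, we obtain
$$N(b)=o(|b|/\kappa). \tag{3.1}$$

Let $M\subseteq\mathbb R^k\times\mathbb R^m$ be a definable $C^1$ manifold on which $y$ is bounded and $(w,y)\mapsto w$ is a submersion. We write $\nabla$ for the gradient along the fiber $M_w$. Each $b\in\mathbb R^k$ has a unique lift $\hat b=(b,Lb)$ tangent to $M$ with $Lb\perp T_yM_w$.

**Lemma 3.1.** *Every definable $C^1$ function $\psi$ on $M$ satisfies*
$$|d\psi(\hat b)|=O\big((|\psi|+|\nabla\psi|)\,|b|/\kappa\big). \tag{3.2}$$
*If $\psi$ is bounded, there is a gauge $N$ such that*
$$|d\psi(\hat b)|=O\big((1+|\nabla\psi|)\,N(b)\big). \tag{3.3}$$
*In particular, $|Lb|=O(N(b))$ for some gauge.*

*Proof.* If $y(w)\in M_w$ is a $C^1$ section and $g(w)=\psi(w,y(w))$, then along the section
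$$d\psi(\hat b)=dg\,b-\langle\nabla\psi,Dy\,b\rangle. \tag{3.4}$$

We first show that, for each $w$ outside a thin set, some constant $\Lambda$ satisfies $|d\psi(\hat b)|\le\Lambda(|\psi|+|\nabla\psi|)|b|$ on all of $M_w$. Otherwise, on some box, we can choose definably points $y(w,\Lambda)$ at which this fails. By (3.4), for each $\Lambda$ we have $|dg|>\Lambda|g|$ or $|Dy|>\Lambda$ almost everywhere in the box. By Lemma 2.1, with $\Lambda$ among the parameters, these inequalities hold only on a set of measure at most $C/\Lambda$. This is a contradiction.

Thus, for $w$ near $p$, the covectors
$$b\mapsto \frac{d\psi(\hat b)}{|\psi|+|\nabla\psi|},\qquad y\in M_w,$$
form a bounded set, and the numerator vanishes wherever the denominator does. The dimension of their span is constant near $p$. Choose definably points $y_j(w)$ whose covectors form a basis of the span, with volume at least half the supremum of such volumes. By Cramer's rule, every covector of the set is a combination of these with coefficients of modulus at most $2$. Putting $g_j=\psi(w,y_j(w))$, we obtain from (3.4)
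$$|d\psi(\hat b)|\le2(|\psi|+|\nabla\psi|)\sum_j\Big(|Dy_j\,b|+\frac{|dg_j\,b|}{|g_j|}\Big),$$
where the quotient is omitted if $g_j=0$ near $p$.

Now (H1) gives (3.2). For (3.3), first add a constant so that $\psi\ge1$. The last assertion is (3.3) for the coordinates of $y$. □

Let $Y\subseteq\mathbb R^m$ be a bounded definable $C^1$ manifold. Let $U:\Omega\times Y\to\mathbb R^n$ be a definable $C^1$ local diffeomorphism, with $\Omega\in p$ open. We assume:

**(H2)** There are a gauge $N$ and definable scalar products $G_w$, tending to the Euclidean one along $p$, such that
$$\langle DU(b,h),DU(b_1,h_1)\rangle=G_w(b,b_1)+\kappa^2\langle h,h_1\rangle+\big(O(N(b))+o(|h|)\big)\,\kappa\,(|b_1|+\kappa|h_1|).$$

With $X$ and $\varphi$ as in Definition 2.3, put $E=\varphi\circ U$. By Sard's theorem we may shrink $\Omega$ so that the preimage of each piece of $X$ is a manifold $M$ as above. The gradient $\nabla E$ is taken along the fibers of these manifolds.

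**Lemma 3.2.** *Near $p$ there are definable $C^1$ functions $e_1(w)<\dots<e_l(w)$, $l\ge1$, and a bounded continuous definable function $\Psi(w,e)$ with the following properties. Off the graphs of the $e_j$, the function $\Psi$ is $C^1$, $\Psi_e>0$, and $\Psi_e(w,E)|\nabla E|\ge1$. Moreover,*
$$\min_j|E-e_j|=O(|\nabla E|). \tag{3.5}$$

*Proof.* Let $\mu(w,e)$ be the infimum of $|\nabla E|$ on $\{y:E(w,y)=e\}$. A definable curve $e\mapsto y(e)$ with $E(w,y(e))=e$ satisfies $1\le|\nabla E||\partial_ey|$ outside a finite set. Bounded curves in a definable family have uniformly bounded variation. Hence $\mu(w,\cdot)$ cannot vanish on an interval, and so it has finitely many zeros.

Where $0<\mu<\infty$, choose definably $y(w,e)$ on the level $e$ with $|\nabla E|\le2\mu$. Put $y=0$ elsewhere, and set
$$\Psi(w,e)=\frac{e}{\sqrt{1+e^2}}+2\int_{-\infty}^e\sum_i|\partial_sy_i(w,s)|\,ds.$$
The coordinates $y_i(w,\cdot)$ have a bounded number of intervals of continuity and monotonicity, so $\Psi$ is bounded and definable. Cell decomposition gives the functions $e_j$. By Lemma 2.1 we may enlarge their list so that $\Psi_e\le C/\min_j|e-e_j|$. This yields (3.5). □

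A *lifted curve over $\Omega$* is a locally Lipschitz curve $(w,y)$ in $\Omega\times Y$ such that $U(w,y)$ is a gradient curve. It *descends through* a function $c(w)$ on $[t_1,t_2]$ if $E>c(w)$ at $t_1$ and $E\le c(w)$ at $t_2$. We denote by $V_c$ minus the gradient of $c$ for the metric $G$.

**Proposition 3.3.** *Assume (H1) and (H2). After shrinking $\Omega\in p$, there are a constant $C_0$ and definable $C^1$ functions*
$$c_0<\beta_1<c_1<\dots<\beta_s<c_s$$
*on $\Omega$ with the following properties.*

(a) *Along each lifted curve over $\Omega$, the index $i(t)=\#\{j:E>\beta_j(w)\}$ is nonincreasing.*

(b) *On each time interval where the index has a constant value $i$,*
$$\int\Big(|y'|+\frac{|w'-V_{c_i}|}{\kappa}+\frac{|E-c_i|}{\kappa^2}\Big)dt\le C_0.$$

(c) *There are $\Omega'\in p$ and a finite set $\mathcal C$ of definable functions such that a lifted curve over $\Omega'$ descends through some member of $\mathcal C$ on every compact interval on which $y$ has length at least $1/2$.*

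*Proof.* *Step 1. The equations of motion.* Put $\sigma=|\nabla E|/\kappa^2$ and
$$\Theta_j=\frac{E-(e_j+e_{j+1})/2}{e_{j+1}-e_j}.$$
Enlarge the gauge in (H2) so that (3.3) holds, on every piece, for the coordinates of $y$, for $\Psi(w,E)$ off the levels $E=e_j$, and for $\Theta_j$ on $\{|\Theta_j|<1/4\}$. This gauge is now fixed. Along a lifted curve we write $N$ for $N(w')$.

For almost all $t$, and all $(b_1,h_1)$ tangent to the piece containing $(w,y)$,
$$\langle DU(w',y'),DU(b_1,h_1)\rangle=-dE(b_1,h_1). \tag{3.6}$$
Take $b_1=0$. By (H2), the component of $y'$ tangent to the fiber is $-\nabla E/\kappa^2+O(N)+o(|y'|)$. The normal component is $Lw'=O(N)$. Therefore
$$|y'|=O(\sigma+N),\qquad\sigma=O(|y'|+N),\qquad\langle\nabla E,y'\rangle\le|\nabla E|(CN-\sigma/2). \tag{3.7}$$

Let $\psi$ be $\Psi(w,E)$ or $\Theta_j$, on the sets indicated above. Then $\nabla\psi$ is a positive multiple of $\nabla E$, and $|\nabla\psi|$ is bounded away from zero by Lemma 3.2. Hence
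$$\psi'=d\psi(\widehat{w'})+\langle\nabla\psi,y'\rangle\le|\nabla\psi|(CN-\sigma/2). \tag{3.8}$$

Next let $c(w)$ be definable. Take $(b_1,h_1)=\hat b_1$ in (3.6), note that $\kappa|Lb_1|=O(|b_1|)$, and apply (3.2) to $E-c$. We obtain
$$|w'-V_c|/\kappa=O\big(|E-c|/\kappa^2+\sigma+N\big). \tag{3.9}$$
Together with (3.1), this gives
$$N\le2N(V_c)+o\big(|E-c|/\kappa^2+\sigma\big). \tag{3.10}$$

*Step 2. The barriers.* Put $\omega_j=N(V_{e_j})$ and $\gamma_j=(e_{j+1}-e_j)/\kappa^2$. These are definable functions of $w$. By (H1) and (3.1),
$$|\omega_{j+1}-\omega_j|=o(\gamma_j).$$
Call the $j$-th gap *wide* if $\omega_j=o(\gamma_j)$. For any other gap, $\gamma_j=O(\omega_j)$ and $\omega_{j+1}/\omega_j\to1$.

In a wide gap, on $\{|\Theta_j|<1/4\}$, inequality (3.5) gives $\gamma_j=O(\sigma)$. Then (3.10) with $c=e_j$ gives $N=o(\sigma)$, and (3.8) gives $\Theta_j'<0$ almost everywhere. Taking the midpoints of the wide gaps as the $\beta_i$, we obtain (a).

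The wide gaps divide the $e_j$ into consecutive blocks. Let $c_i$ be any member of the $i$-th block. From now on we work on an interval $[t_1,t_2]$ of constant index $i$, and we write $c=c_i$, $\omega=N(V_c)$. A level $e_j$ nearest to $E$ belongs to this block. So (3.5), (3.9) and (3.10) give
$$|E-c|/\kappa^2+|w'-V_c|/\kappa+|y'|=O(\sigma+\omega),\qquad N\le C\omega+o(\sigma). \tag{3.11}$$

*Step 3. A control function.* With the convention $1/0=\infty$, set
$$\Phi(w,e)=\int_{-\infty}^e\min\Big\{\Psi_e(w,s),\frac1{\kappa^2\omega}\Big\}ds.$$
This function is bounded and strictly increasing in $e$. It is definable because, on a bounded number of intervals, it is either affine in $e$ or differs from $\Psi$ by a function of $w$. It is continuous near $p$.

Write $\Phi=\chi(w,\Psi)$. Off finitely many disjoint graphs $e=\tilde e(w)$, which include those of the $e_j$, the function $\chi(w,s)$ is $C^1$ and $0<\chi_s\le1$. By (3.3), $d_w\chi(b)=O(N_1(b))$ for a gauge $N_1$ containing the terms of $N$. Enlarge $N_1$ to contain the differentials of the functions $\Phi(w,\tilde e(w))$. Also partition the sets $\{E=\tilde e\}$, within each piece, into manifolds, and enlarge $N_1$ to bound their operators $L$ as in Lemma 3.1. We write $N_1$ for $N_1(w')$.

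Off these graphs put $\lambda=\kappa^2\Phi_e$. By (3.8) and (3.11), for some $C_1\ge1$,
$$\Phi(w,E)'\le\lambda\sigma(C_1\omega-\sigma/4)+CN_1.$$
If $\sigma\ge8C_1\omega$, then $\lambda\sigma\ge1$. Otherwise $\lambda\sigma\le8C_1$. In both cases
$$\Phi(w,E)'\le-\sigma/8+C(\omega+N_1). \tag{3.12}$$

At almost every time with $E=\tilde e(w)$, the curve is tangent to a manifold contained in that level. Hence $\langle\nabla E,y'\rangle=O(|\nabla E|N_1)$, and (3.7) gives $\sigma=O(N_1)$.

To integrate, divide $[t_1,t_2]$ into finitely many intervals, each meeting at most one graph $\tilde e$. On such an interval the continuous function $\Phi(w,E)-\Phi(w,\tilde e(w))$ is locally Lipschitz where it is nonzero, and there it satisfies an inequality of the form (3.12). Integrate over the components of that set and sum. On the zero set use $\sigma=O(N_1)$. If $\Delta$ denotes the value of $\Phi(w,E)$ at $t_1$ minus its value at $t_2$, we obtain
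$$\int_{t_1}^{t_2}\sigma\le8\Delta+C\int_{t_1}^{t_2}(\omega+N_1). \tag{3.13}$$

*Step 4. Absorbing the error.* Put $I=\int_{t_1}^{t_2}(\sigma+\omega)$, which is finite by (3.7). Let $g$ be one of the bounded functions defining $N_1$. By (3.1) and (3.11),
$$g(w)'=dg(V_c)+o(\sigma+\omega).$$
The definable function $dg(V_c)$ has constant sign near $p$, and $g$ has a finite limit along $p$. Consequently both $\int|dg(V_c)|$ and $\int|g(w)'|$ are $o(1+I)$. Summing over $g$, we get $\int(\omega+N_1)=o(1+I)$.

Now (3.13) gives $I\le8\Delta+o(1+I)$. Since $\Phi$ is bounded,
$$I=O(1),\qquad I\le8\Delta+o(1).$$
Together with (3.11), this proves (b).

Finally, suppose that $y$ has length at least $1/2$ on an interval. If the index changes, the curve descends through some $\beta_j$. Otherwise the last inequality gives $\Delta\ge2\varepsilon$, for a fixed $\varepsilon>0$, provided that $\Omega'$ is small enough. The curve then descends through one of the finitely many functions $e(w)$ defined by $\Phi(w,e(w))=j\varepsilon$, $j\in\mathbb Z$. Here we shrink $\Omega'$ so that each of them is defined everywhere or nowhere. Collecting these functions for all blocks proves (c). □

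## 4. Approach to a definable graph

Let $u=(x,v):[0,T)\to\mathbb R^k\times\mathbb R^m$ be a gradient curve such that $x$ follows a generic type $p$. A definable map $a:\mathbb R^k\to\mathbb R^m$ is *admissible* if $Da=o(1)$ and the difference $\xi_a=v-a(x)$ satisfies $|\xi_a|=o(\delta_W(x))$ for every thin $W$.

**Proposition 4.1.** *If $a$ is admissible, one of the following holds.*

(i) *$\xi_a=0$ eventually.*

(ii) *For some positive definable $\kappa$, the quotient $\xi_a/\kappa(x)$ converges to a nonzero vector.*

(iii) *$\xi_a\ne0$ eventually, $\xi_a/|\xi_a|$ converges, and $(x,|\xi_a|)$ follows a generic type $p^+$ on $\mathbb R^{k+1}$. For each thin $W\subseteq\mathbb R^{k+1}$,*
$$\delta_W(z,r)\ge r/2\quad\text{near }p^+. \tag{4.1}$$

*Proof.* Assume that (i) fails.

*Step 1. Normal coordinates.* Put $\bar a(z)=(z,a(z))$. Let $\nu(z)$ be a definable isometry of $\mathbb R^m$ onto the normal space of the graph, tending along $p$ to the standard inclusion. Consider
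$$\Xi(z,\xi)=\bar a(z)+\nu(z)\xi.$$
Apply (2.2) to the entries of $\nu-\lim_p\nu$. For a suitable thin $W$, the derivative $D\Xi$ is then within $1/10$ of the identity on the ball of radius $\delta_W(x)/4$ about $(x,0)$. On the ball of radius $2|\xi_a|$ it tends to the identity. By the inverse function theorem, eventually
$$u=\Xi(z,\xi),\qquad z-x=o(|\xi_a|),\qquad\xi-\xi_a=o(|\xi_a|),$$
with $z,\xi$ locally Lipschitz in time. Put $r=|\xi|$. By Lemma 2.2, $z$ follows $p$, and it suffices to prove (ii) or (iii) for $(z,\xi)$.

*Step 2. Two charts.* Both charts have the form $U=\bar a+\kappa Z$.

The *polar chart* has parameters $w=(z,r)$, scale $\kappa=r$, fiber $Y=S^{m-1}$, and $Z=\nu(z)y$. For this chart put $A=0$.

The *cap chart* depends on a constant $\Lambda\ge1$ and on a positive definable function $\kappa$ on $\mathbb R^k$ with $\limsup r/\kappa(z)>0$. This condition implies $\kappa=o(\delta_W)$ along $p$ for every thin $W$. So (H1) holds and $d\kappa=o(1)$. Let $q(w)\in\mathbb R^n$ be the gradient of $\kappa$ regarded as a function on the graph of $a$. For $w\in\mathbb R^k$ and $|y|<\Lambda+2$ put
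$$Z=\nu(w)y+Aq(w),\qquad\text{where}\quad |q|^2A^2+2A+|y|^2=1,$$
and $A$ is the root near $(1-|y|^2)/2$. Notice that $A=0$ when $|y|=1$.

We check that, for both charts, (H1) implies (H2). Subscripts denote directional derivatives. In both cases
$$|Z|^2=1-2A,\qquad\langle Z,\bar a_b\rangle=A\kappa_b.$$
Put $P(b)=\bar a_b+\kappa_bZ$, so that $DU(b,h)=P(b)+\kappa Z_b+\kappa Z_h$. The two identities and their derivatives give
$$\begin{aligned}
\langle P(b),P(b_1)\rangle&=\langle\bar a_b,\bar a_{b_1}\rangle+\kappa_b\kappa_{b_1}=:G_w(b,b_1),\\
\langle P(b),Z_h\rangle&=0,\\
\lang P(b),Z_{b_1}\rangle&=A\kappa_{bb_1}-\langle Z,\bar a_{bb_1}\rangle.
\end{aligned}$$
Let $N$ be the gauge formed with the entries of $Da$, $d\kappa$, $\nu$ and, for the cap chart, $q$. The last expression is $O(N(b)|b_1|)$ by the symmetry of second derivatives. Also $Z_b=O(N(b))$ and $Z_h=\nu h+o(|h|)$. These estimates and (3.1) give (H2), which in turn shows that $U$ is a local diffeomorphism near the type.

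At late times with $r\le\Lambda\kappa(z)$, the curve lifts to the cap chart. Indeed, on the ball of radius $(\Lambda+1)\kappa(z)$ about $(z,0)$, the map $(w,\eta)\mapsto U(w,\eta/\kappa(w))$ has derivative tending to the identity and differs from $\Xi$ by $o(\kappa(z))$. Hence $u$ has a unique preimage in that ball. It is locally Lipschitz in time, and
$$w-z=o(\kappa(z)),\qquad y=\xi/\kappa(z)+o(1),\qquad w=z\ \text{ whenever }r=\kappa(z). \tag{4.2}$$
At these times $w$ eventually lies in each member of $p$.

*Step 3. The curve has a definable scale.* Suppose that $0<\limsup r/\kappa(z)<\infty$ for some positive definable $\kappa$. With $\Lambda$ large, the curve eventually stays in the cap chart. By Proposition 3.3(a),(b), $y$ has finite length. Then (4.2) gives (ii).

*Step 4. The type $p^+$.* In the remaining case, each positive definable $\kappa$ is either *small*, meaning $\limsup r/\kappa(z)=\infty$, or *large*, meaning $r/\kappa(z)\to0$. Both classes are invariant under multiplication by positive constants. Every $\delta_W$ is large, and each small function lies below each large one near $p$.

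By cell decomposition, the sets
$$\{(z,r):z\in\Omega,\ \kappa_-(z)<r<\kappa_+(z)\}, \tag{4.3}$$
with $\Omega\in p$, $\kappa_-$ small or zero, and $\kappa_+$ large, generate a generic type $p^+$.

Over an open member of $p$, a thin set $W\subseteq\mathbb R^{k+1}$ is a finite union of graphs of functions $g$, each of constant sign. Near $p^+$, each positive $g$ satisfies $g(z)<r/8$ or $g(z)>8r$. By (2.2), it changes by at most a factor $2$ on the ball of radius $r$ about $z$. This proves (4.1).

By (2.2) and (4.1), the polar chart satisfies (H1) for $p^+$. Fix a set (4.3) on which Proposition 3.3(a),(b) holds, with its functions $c_i,\beta_j$ and constant $C_0$. We may assume that each $\partial_rc_i$ has constant sign there. Eventually $z\in\Omega$ and $r<\kappa_+(z)$. It remains to prove the lower bounds on $r$.

*Step 5. For each small $\kappa_0$, eventually $r>\kappa_0(z)$.* Suppose not, and put $\kappa=K\max\{\kappa_0,\kappa_-\}$ with $K\ge2$. Then $r\le\kappa(z)/2$ at arbitrarily late times, while $\limsup r/\kappa(z)=\infty$.

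Let $H(z,r)=\log(r/\kappa(z))$. The functions $dH(V_{c_i})$ are definable and independent of $K$. Their signs are constant between finitely many graphs $r=g(z)$. Choose $K$ so large that each $g/\kappa$ tends along $p$ either to $+\infty$ or to a limit below $1/2$. Then choose $\Lambda$ with $\log\Lambda>2C_0$. For $z$ near $p$, each $dH(V_{c_i})$ has constant sign on the band $\kappa\le r\le\Lambda\kappa$, and $r|dH|\le2$ there.

Call *excursion* a late component of $\{t:r>\kappa(z)\}$ on which $r/\kappa(z)$ reaches $\Lambda$. We claim that the polar index drops during every excursion. If it were constant, equal to $i$, then on each passage across the band Proposition 3.3(b) would give
$$\int|H'-dH(V_{c_i})|\,dt\le2C_0<\log\Lambda.$$
The outward passage would force $dH(V_{c_i})>0$, and the inward passage would force $dH(V_{c_i})<0$. This proves the claim.

The excursions are locally finite in $[0,T)$. Call the closed interval between two consecutive excursions *deep* if $r\le\kappa(z)/2$ somewhere on it. There are infinitely many deep intervals. List their endpoints as $t_1<t_2<\cdots$, discarding finitely many if necessary. At each $t_j$ we have $r=\kappa(z)$.

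- Between consecutive deep intervals, $r>\kappa/2\ge\kappa_-$ and an excursion occurs. Hence the polar index drops, and the curve descends through some $\beta_i(z,r)$.
- On a deep interval, $r\le\Lambda\kappa$, so the curve lies in the cap chart. By (4.2), its coordinate $y$ has length at least $1/2$. Hence it descends through a member of the set $\mathcal C$ given by Proposition 3.3(c) for that chart.

Add the functions $\beta_i(z,\kappa(z))$ to $\mathcal C$. Since $w=z$ at every $t_j$, for each $j$ some $c\in\mathcal C$ satisfies
$$\varphi(u(t_j))>c(z(t_j)),\qquad\varphi(u(t_{j+1}))\le c(z(t_{j+1})).$$
The members of $\mathcal C$ have a fixed order near $p$. Therefore the number of $c\in\mathcal C$ with $\varphi(u(t_j))>c(z(t_j))$ decreases strictly with $j$, which is impossible.

*Step 6. Eventually $r>0$.* By Step 5 we may assume that there are no small functions, so $\kappa_-=0$. If the assertion fails, there are arbitrarily late intervals $(t_1,t_2)$ on which $r>0$, with $r(t_1)=r(t_2)=0$.

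Each $c_i$ is monotone in $r$, so $c_i^0(z)=c_i(z,0+)$ exists in $[-\infty,+\infty]$. Shrink $\Omega$ so that each $c_i^0$ is continuous, and so that the condition
$$\bar a(z)\in X\quad\text{and}\quad c_i^0(z)=\varphi(\bar a(z)) \tag{4.4}$$
holds everywhere or nowhere on $\Omega$. By Dini's theorem, the convergence to $c_i^0$ is locally uniform in the extended line.

Let $i$ be the index just after $t_1$ and $j\le i$ the index just before $t_2$. By Proposition 3.3(b), near $t_1$,
$$(\log r)'=-\partial_rc_i/r+\text{an integrable function}.$$
Since $r(t_1)=0$, we must have $\partial_rc_i<0$. Similarly $\partial_rc_j>0$.

Also $\int|E-c_i|/r^2$ is finite near $t_1$, while $r(t)\le C(t-t_1)$. Hence the limit of $E-c_i$ at $t_1$ is zero, and (4.4) holds for $i$. Likewise it holds for $j$. It follows that
$$c_i<c_i^0=c_j^0<c_j,$$
contradicting $j\le i$.

Steps 5 and 6 show that $(z,r)$ follows $p^+$. By Proposition 3.3(a),(b) in the polar chart, $\xi/r$ has finite length. This proves (iii). □

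## 5. Non-oscillation

**Theorem 5.1.** *Every bounded gradient curve $u:[0,T)\to X\subseteq\mathbb R^n$, in the sense of Definition 2.3, converges and is non-oscillating.*

*Proof.* Proposition 3.3 with $k=0$, $\kappa=1$, $Y$ a large ball and $U(y)=y$ shows that $u$ has finite length. Hence it converges.

A *guide of dimension $k$* is a map $\zeta:[0,T)\to\mathbb R^n$, not necessarily continuous, with these properties:

- $\zeta$ follows a type containing a set of dimension $k$, and $|u-\zeta|\to0$;
- for each definable $W$ with $\dim W<k$, eventually $\operatorname{dist}(\zeta,W)>0$, and $|u-\zeta|=o(\operatorname{dist}(\zeta,W))$.

The limit of $u$ is a guide of dimension zero. Choose a guide $\zeta$ of maximal dimension $k$.

*Step 1. There is an admissible map.* The type of $\zeta$ contains a $k$-dimensional manifold, whose tangent spaces converge along the type. Rotate the coordinates so that their limit is $\mathbb R^k\times\{0\}$. By cell decomposition, the type contains the graph $\Gamma$ of a definable $C^1$ map $a_0$ over an open set $\Omega$, with $|Da_0|\le1$. The first component $\zeta_1$ of $\zeta$ follows a generic type $p$, and $Da_0=o(1)$.

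Let $W\subseteq\mathbb R^k$ be closed and thin, and contain $\partial\Omega$. The part of $\overline\Gamma$ above $W$ has dimension less than $k$. Its distance from $\zeta$ is at most $\sqrt2\operatorname{dist}(\zeta_1,W)$. Hence $|u-\zeta|=o(\delta_W(\zeta_1))$. Writing $u=(x,v)$, we see from Lemma 2.2 that $x$ follows $p$ and that $a_0$ is admissible.

Any other definable $a$ with $|v-a(x)|=o(\delta_W(x))$ for all thin $W$ is also admissible, because (2.2) gives $D(a-a_0)=o(1)$.

If Proposition 4.1(i) holds for some admissible $a$, then eventually $u=(x,a(x))$, and $u$ is non-oscillating. Suppose that this never happens. We shall construct a guide of larger dimension.

*Step 2. Alternative (iii) cannot occur.* If it holds for $a$, put $r=|\xi_a|$, $\theta=\lim\xi_a/r$ and
$$\zeta^+=(x,a(x)+r\theta).$$
This is a definable image of $(x,r)$, so it follows a type containing a set of dimension $k+1$. Moreover $|u-\zeta^+|=o(r)$.

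The map $(x,v)\mapsto(x,\langle v-a(x),\theta\rangle)$ sends $\zeta^+$ to $(x,r)$ and is eventually $2$-Lipschitz on the ball of radius $r$ about $\zeta^+$. It sends any definable $W$ with $\dim W\le k$ to a thin set. By (4.1), eventually $\operatorname{dist}(\zeta^+,W)\ge r/4$. Thus $\zeta^+$ is a guide of dimension $k+1$, a contradiction.

*Step 3. Alternative (ii) holds for every admissible map.* For each admissible $a$, choose a positive definable $\kappa_a$ such that $\xi_a/\kappa_a(x)\to\eta_a\ne0$. Then $\kappa_a=o(\delta_W)$ for all thin $W$. The map $a^*=a+\kappa_a\eta_a$ is admissible, and $|\xi_{a^*}|=o(\kappa_a(x))$.

For every definable $V\subseteq\mathbb R^n$, the quotient
$$\operatorname{dist}(u,V)/\kappa_a(x)$$
has a limit in $[0,+\infty]$. Indeed, replacing $u$ by $(x,a^*(x))$ changes it by $o(1)$ and makes it a definable function of $x$. Call $V$ *close* if this limit is zero for every admissible $a$. The functions $\kappa_a$ are pairwise comparable near $p$, so a finite union is close only if one of its members is close. The whole space is close.

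We claim that a close set has dimension greater than $k$. A set of dimension at most $k$ is a finite union of graphs over an open member of $p$. Its remaining part is not close, since $\kappa_a=o(\delta_W)$. Suppose that the graph of some $\tilde a$ is close. Taking nearest points, we find $\tilde x(t)$ with
$$|\tilde x-x|+|\tilde a(\tilde x)-v|=o(\kappa_a(x))\quad\text{for every admissible }a.$$
Since $Da^*=o(1)$, it follows that $|\tilde a-a^*|(\tilde x)=o(\kappa_a(x))$. By Lemma 2.2 the same holds at $x$. Therefore $|v-\tilde a(x)|=o(\kappa_a(x))$ for every admissible $a$. In particular $\tilde a$ is admissible, and taking $a=\tilde a$ gives a contradiction. This proves the claim.

Choose a close set $V$ of minimal dimension $l>k$. By partitioning $V$ according to its tangent spaces, we may assume that, in suitable orthogonal coordinates, it is the graph of a $C^1$ map with bounded derivative over an open set $B\subseteq\mathbb R^l$.

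If $S\subseteq V$ is definable, then $S$ and $V\setminus S$ cannot both be close. To see this, let $B_S$ be the projection of $S$, and let $W$ be the part of $\overline V$ above $\partial B\cup\partial B_S$. Then $\dim W<l$. Given $v_1\in S$ and $v_2\in V\setminus S$, lift the segment joining their projections until it first meets $\partial B\cup\partial B_S$. This gives
$$\operatorname{dist}(v_1,W)\le C|v_1-v_2|.$$
If both sets were close, $W$ would be close, contrary to minimality.

Let $\zeta^+(t)$ be a point of $\overline V$ nearest to $u(t)$. Then $|u-\zeta^+|=o(\kappa_a(x))$ for all admissible $a$. For each definable $W$ which is not close, there are an admissible $a$ and $\varepsilon>0$ such that eventually
$$\operatorname{dist}(\zeta^+,W)\ge\varepsilon\kappa_a(x).$$
This applies to every set of dimension less than $l$, including $\overline V\setminus V$. It also applies to one of $S$ and $V\setminus S$, for each definable $S\subseteq V$. Hence $\zeta^+$ follows a type and is a guide of dimension $l>k$. This contradiction completes the proof. □

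We shall use the Janet–Cartan theorem [2]: every point of a real analytic Riemannian manifold has a neighborhood with an analytic isometric embedding into a Euclidean space.

**Corollary 5.2.** *Let $\varphi$ be real analytic on a finite-dimensional real analytic Riemannian manifold. Let $u$ be a nonconstant solution of $u'=-\nabla\varphi(u)$ which converges as $t\to+\infty$. For every subanalytic set $S$, the set $\{t\ge0:u(t)\in S\}$ is a finite union of points and intervals. Moreover, $u'/|u'|$ has a limit.*

*Proof.* Embed a small coordinate ball about the limit point isometrically. Theorem 5.1 shows that $u$ is eventually inside or eventually outside $S$. On compact time intervals the assertion follows from the analyticity of $u$. Finally, $-\nabla\varphi/|\nabla\varphi|$ is bounded and subanalytic on the ball, so it has a limit along the type followed by $u$. □

## 6. Projected dynamical systems

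### 6.1. Absence of Zeno behavior

On bounded time intervals the field need not be a gradient, because it can be absorbed into a metric on space-time. This also allows the constraint set to move.

**Theorem 6.1.** *Let $\mathcal D\subseteq\mathbb R\times\mathbb R^n$ be subanalytic, with closed convex sections $D(t)$. Let $u:[0,T]\to\mathbb R^n$, $T<\infty$, be Lipschitz, with $u(t)\in D(t)$ and*
$$u'(t)+N_{D(t)}(u(t))\ni-f(t,u(t))\quad\text{for almost all }t,$$
*where $f$ is real analytic near the graph of $u$. Then, for every subanalytic $S\subseteq\mathbb R\times\mathbb R^n$, the set $\{t:(t,u(t))\in S\}$ is a finite union of points and intervals. Moreover, $u$ is real analytic outside a finite set.*

*Proof.* Put $\gamma(t)=(t,u(t))$ and fix $t_0\in[0,T]$. Near $\gamma(t_0)$ consider the analytic Riemannian metric
$$\mathfrak g=dt^2+|dx+f(t,x)\,dt|^2.$$
Choose a small compact box $B$ about $\gamma(t_0)$, a neighborhood of which embeds analytically and isometrically in a Euclidean space. Partition $\mathcal D\cap B$ into finitely many subanalytic analytic manifolds, on each of which $t$ is constant or a submersion [6].

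For almost all $t$ near $t_0$, the vector $\gamma'=(1,u')$ is tangent to the piece $M$ containing $\gamma(t)$. If $(0,h)$ is tangent to $M$ there, then $h$ is orthogonal to $N_{D(t)}(u(t))$. Consequently
$$\mathfrak g(\gamma',(0,h))=\langle u'+f(t,u),h\rangle=0.$$
Since $dt(\gamma')=1$, we obtain
$$\gamma'=\frac{\nabla_Mt}{|\nabla_Mt|^2}, \tag{6.1}$$
with gradients and norms taken for $\mathfrak g$.

The change of time $ds=|\gamma'|^2dt$ is bi-Lipschitz and gives $d\gamma/ds=\nabla_Mt$. Thus, after embedding, the germ of $\gamma$ as $t\uparrow t_0$ is a gradient curve of $-t$. The germ as $t\downarrow t_0$, traversed backwards, is a gradient curve of $t$. Both are non-oscillating by Theorem 5.1. Compactness of $[0,T]$ gives the first assertion.

In particular, on each side of $t_0$ the curve stays for a while in a single piece $M$. There it solves the analytic equation (6.1). Compactness gives the second assertion. □

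**Corollary 6.2.** *Let $D\subseteq\mathbb R^n$ be closed, convex and subanalytic, and let $f$ be real analytic near $D$.*

(a) *On each compact time interval, a trajectory of $PDS(f,D)$ enters and leaves any subanalytic set finitely many times. Every periodic orbit is a finite union of points and analytic arcs.*

(b) *If $f=\nabla\varphi$, the first assertion of (a) holds on all of $[0,+\infty)$ for each bounded trajectory.*

*Proof.* On a bounded region, partition $D$ into subanalytic $C^1$ manifolds $S$. Normals to $D$ are orthogonal to these manifolds. Hence (2.1) shows that, almost everywhere, $u'$ is the orthogonal projection of $-f(u)$ on $T_uS$. In particular $u$ is locally Lipschitz, and Theorem 6.1 gives (a). If $f=\nabla\varphi$, then $u$ is a gradient curve, and Theorem 5.1 together with (a) gives (b). □

For instance, suppose that $D$ is defined by a linear matrix inequality. The rank of the matrix changes finitely many times on each compact time interval. Along a bounded gradient trajectory it is eventually constant, without any nondegeneracy assumption on the limit.

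**Example 6.3.** Corollary 6.2(a) fails in infinite dimension, even for a constant field, a quadratic cone and a hyperplane. On $\ell^2$ let $Ae_j=(1+1/j)e_j$ and $\psi(x)=\langle Ax,x\rangle^{1/2}$. Take
$$D=\{(s,x):s\ge\psi(x)\},\qquad f\equiv(1,0).$$
A trajectory starting at $(\psi(x_0),x_0)\ne0$ stays on the boundary and satisfies
$$x'=-\frac{\nabla\psi(x)}{1+|\nabla\psi(x)|^2},\qquad s'\le-\tfrac12,$$
until it reaches the vertex. It therefore arrives there in finite time, along the curve $x=e^{-\tau A}x_0$, $\tau\to+\infty$.

Choose a summable sequence $\varepsilon_j>0$ decreasing so fast that the $j$-th term of
$$F(\tau)=\sum_j(-1)^j\varepsilon_je^{-\tau/j}$$
dominates the sum of the others at some time $\tau_j\to\infty$. This can be done inductively, because each term decays more slowly than its predecessors. For $x_0=(\sqrt{\varepsilon_j})$ and $h=((-1)^j\sqrt{\varepsilon_j})$ we have $\langle x,h\rangle=e^{-\tau}F(\tau)$. So the trajectory crosses the hyperplane $\langle x,h\rangle=0$ infinitely often in finite time.

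**Remark 6.4.** A rotation of the plane shows that (b) fails for general analytic fields. Our results concern each trajectory separately; we do not prove a bound on the number of switches that is uniform in the initial point.

### 6.2. A time-continuous migration model

In the model of [18], as formulated in [9], the state consists of populations $x_i\ge0$ with fixed total and of flows $y_{ij}\ge0$ between finitely many locations. The field has components
$$\sum_{j\ne i}(y_{ij}-y_{ji})\qquad\text{and}\qquad u_i(x)-u_j(x)+c_{ij}(y),$$
where the $u_i$ are utilities and the $c_{ij}$ are migration costs. One may further restrict the state to a closed convex subanalytic set, for example by conic capacity constraints.

**Corollary 6.5.** *Suppose that the utilities and costs are real analytic. Along any trajectory and on any compact time interval, each location is emptied or repopulated finitely many times, and each route is opened or closed finitely many times.*

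*Proof.* Apply Corollary 6.2(a) to the sets $\{x_i=0\}$ and $\{y_{ij}=0\}$. □
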